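# A study of the price of an unknown covariance in model selection with Gaussian ARMA errors

Claude

*Autonomous unpublished manuscript*

## Abstract

On an incoherent design, the Lasso weighted by the inverse error covariance selects the correct model once the nonzero coefficients exceed their standard errors by a logarithmic factor. We determine how much larger they must be when the errors are Gaussian $ARMA(p,q)$, started at zero, with unknown parameters whose roots may approach the unit circle. In the worst case over incoherent fixed designs with at most $k$ active variables, every selector loses a power of $k$. Up to logarithms the exponent is $p+q-1/4$, unless $p$ and $q$ are both odd, when it is smaller by $1/(4(p+q-1))$. Thus $AR(1)$ costs $k^{3/4}$, $AR(2)$ costs $k^{7/4}$ and $ARMA(1,1)$ costs $k^{3/2}$. A selector built from polynomially many weighted Lasso fits attains these rates. With $n$ observations and $M$ variables, our bounds match up to constants for every prescribed minimal distance of the roots from the circle, provided the error probability $\delta$ is polynomially small in $Mn$, $k+\log(1/\delta)\le cn$ and $k\le M\le\max\{n,e^{cn/k^2}\}$.

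## 1 Introduction

Consider the linear model
$$Y=X\beta+\epsilon,\qquad \mathrm{Cov}(\epsilon)=\Sigma_n,$$
where $X$ is a fixed $n\times M$ matrix with nonzero columns $X_1,\dots,X_M$. The set $I^*=\{j:\beta_j\ne0\}$ has at most $k$ elements, $k\ge1$, and we wish to recover it. Bunea and Gupta, see [3], use the support of
$$\arg\min_b\ \frac1n(Y-Xb)'\Sigma_n^{-1}(Y-Xb)+\lambda_n\|b\|_{\ell_1}.\tag{1}$$
They obtain model selection consistency under a coherence condition on $X'\Sigma_n^{-1}X$. For $AR(1)$ errors they also argue that the weights help most when the autoregressive coefficient is near one, and that this coefficient may be replaced by an estimate. In this paper we find how far the second conclusion can be extended into the regime of the first.

Selection by the Lasso with independent errors has been studied by Zhao and Yu, see [15], Bunea, see [2], Lounici, see [8], and Wainwright, see [13]. Wang, Li and Tsai, see [14], treat autoregressive errors in fixed dimension. Feasible versions of (1) in high dimension are analysed by Chronopoulos, Chrysikou and Kapetanios, see [4], and by Nobari and Gibberd, see [9]. The latter give $\ell_2$ upper bounds for persistent $AR(1)$ errors and a Gaussian design with independent rows. Adaptation to an unknown variance is surveyed in [5]. Kotekal and Gao, see [7], study adaptation in the equicorrelated sequence model.

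The closest negative results come from econometrics. Preinerstorfer and Pötscher, see [11], show that standard autocorrelation robust tests can break down when the covariance approaches a singular matrix. Phillips, see [10], shows that a growing number of deterministic regressors can absorb a stochastic trend and undermine unit root tests. This absorption is the idea behind our lower bound. To our knowledge, the minimax loss that it causes in model selection has not been determined, even for $AR(1)$.

Our work differs from these papers in three respects. (1) The lower bound applies to every selector. (2) Under the conditions stated in the abstract it is attained, for all orders $(p,q)$, and so it identifies the parameter sets over which an unknown covariance costs only a constant. (3) The upper bound needs incoherence only at the true parameter, and it allows unit roots.

The exponent $3/4$ has a simple explanation. The $AR(1)$ coefficients $1$ and $1-A/n$ give noise variances at the $j$th lowest frequency whose ratio exceeds one by about $A^2/j^2$. If $k$ regressors absorb the first $k$ frequencies, the information left for telling the coefficients apart is about $A^4/k^3$. Hence $A$ can be of order $k^{3/4}$, and the noise level at the lowest frequency is uncertain by this factor.

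Section 2 contains the lower bound, and an example showing that a loss persists under the covariance and design assumptions of [3]. Section 3 contains the upper bound and Section 4 some concluding remarks. Auxiliary results are proved in the Appendices.

### 1.1 ARMA errors and the selection threshold

Fix $p,q\ge0$ with $r=p+q\ge1$. The constants $c,C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $r$ unless stated otherwise.

For $0\le\Delta\le1$, let $\Theta_\Delta$ be the set of triples $\theta=(\phi,\psi,\sigma)$ such that $\sigma\in[1/2,2]$ and $\phi,\psi$ are real polynomials that are products of $p$ and $q$ factors $1-\alpha w$, respectively, with $\alpha\in\mathbb C$ and $|\alpha|\le1-\Delta$. Let $B$ be the $n\times n$ matrix with ones just below the diagonal and zeros elsewhere. Put
$$L_\theta=\sigma\,\phi(B)^{-1}\psi(B),\qquad \Sigma_\theta=L_\theta L_\theta',\qquad\langle x,y\rangle_\theta=x'\Sigma_\theta^{-1}y,$$
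and let $\|\cdot\|_\theta$ be the associated norm. We also write
$$[y]_\theta=\max_j\frac{|\langle X_j,y\rangle_\theta|}{\|X_j\|_\theta},\qquad |b|_\theta=\max_j|b_j|\,\|X_j\|_\theta,\qquad \mu_\theta=\max_{i\ne j}\frac{|\langle X_i,X_j\rangle_\theta|}{\|X_i\|_\theta\|X_j\|_\theta}.$$

**Assumption 1.1:** $\epsilon=L_\theta\xi$, with $\xi\sim N(0,I_n)$ and $\theta\in\Theta_\Delta$.

**Assumption 1.2:** $|I^*|\le k$ and $\mu_\theta\le1/(8k)$.

**Assumption 1.3:** $|\beta_j|\,\|X_j\|_\theta\ge\tau$ for all $j\in I^*$.

Assumption 1.1 starts the recursion at zero, as in the $AR(1)$ model of [3]. Assumption 1.2 is a normalized form of their coherence condition, imposed on all pairs of columns. In Assumption 1.3, $1/\|X_j\|_\theta$ is the generalized least squares standard error of $\beta_j$ when the other coefficients are known.

The *selection threshold* $\tau^*(\delta)$ is the infimum of the $\tau$ with the following property. For every $X$ there is a selector $\hat I(Y)$ such that $P(\hat I\ne I^*)\le\delta$ for all $(\beta,\theta)$ satisfying Assumptions 1.1 to 1.3. The selector may depend on $X,p,q,\Delta,k,\tau,\delta$, but not on $\theta$.

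To state the rates, put $u=1+n\Delta$ and $A_m=(k+\ell)^{1-1/(4m)}\ell^{1/(4m)}$, and define
$$R(\ell)=\begin{cases}1+(A_r/u)^r,& pq\text{ even},\\[2pt] 1+(A_r/u)^{r-1}+(A_{r-1}/u)^r,& pq\text{ odd}.\end{cases}\tag{2}$$

Finally, to an ordered pair $(\theta_0,\theta_1)$ we attach
$$T=L_{\theta_0}^{-1}L_{\theta_1}=D(B)^{-1}N(B),\qquad N=\sigma_1\phi_0\psi_1,\qquad D=\sigma_0\phi_1\psi_0.\tag{3}$$
We denote the eigenvalues of $\Gamma=TT'$ by $\gamma_1\ge\dots\ge\gamma_n$, with orthonormal eigenvectors $e_1,\dots,e_n$. The *symbol* of the pair is the function $f=|N/D|^2$ on the unit circle. Arc length, normalized to total mass one, is denoted by $\mathrm{mes}$.

## 2 Results concerning lower bounds

We use the following standard inequality, see [12, Chapter 2]. For any test between $P_0$ and $P_1$,
$$\text{sum of the two error probabilities}\ \ge\ \tfrac12\Big(\int\sqrt{dP_0\,dP_1}\Big)^2\ \ge\ \tfrac12e^{-KL(P_0,P_1)}.\tag{4}$$
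The integral is called the affinity of $P_0$ and $P_1$.

### 2.1 The threshold when $\Sigma_n$ is known

After the columns are standardized, (1) becomes
$$\hat\beta_\theta\in\arg\min_b\ \tfrac12\|Y-Xb\|_\theta^2+\lambda\sum_j\|X_j\|_\theta|b_j|.\tag{5}$$
Let $S_\theta$ be the support of $\hat\beta_\theta$. The following benchmark is standard.

**Proposition 2.1:** Under Assumptions 1.1 to 1.3 with $\tau>2\lambda$, we have $P(S_\theta\ne I^*)\le2Me^{-\lambda^2/32}$. Conversely, if $\delta\le1/8$ and $\tau^2\le\frac15\log(1/\delta)$, no selector has error probability at most $\delta$ for all admissible $\beta$, even if $\theta$ is known.

**Proof:** A union bound gives $P([\epsilon]_\theta>\lambda/4)\le2Me^{-\lambda^2/32}$, so the first claim follows from Lemma B.1. For the second, let $\ell=\log(1/\delta)$ and compare $\beta=0$ with a vector having one nonzero entry, of standardized size $\tau$. The divergence is $\tau^2/2\le\ell/10$. Now use (4) and
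$$\tfrac14e^{-\ell/10}>\delta\qquad(\delta\le1/8).\tag{6}$$
■

### 2.2 The threshold when $\Sigma_n$ is unknown

**Theorem 2.1:** There is $c>0$ with the following property. Let $0<\delta\le1/8$ and $\ell=\log(1/\delta)$, and suppose that $k+\ell\le cn$ and $k\le M\le\max\{n,e^{cn/k^2}\}$. Then, for every $\Delta\in[0,1]$,
$$\tau^*(\delta)\ge c\sqrt\ell\,R(\ell).$$
If also $k^2\le n\ell$, the bound remains true when $\sigma=1$ is known.

**Note:** The proof uses only two values of $\theta$, and neither has a root on the unit circle. When $M\le n$, the design is exactly orthogonal for both.

**Proof:** We treat each term of (2) separately. Consider a term $(A_m/u)^g$. Put $a=c_1A_m/n$ and $t=C_1u/n$, where $C_1$ comes from Proposition 2.2 below and $c_1$ is a small constant. Suppose first that $t\le a$, and let $(\theta_0,\theta_1)$ be the pair supplied by that proposition.

*The design.* If $M\le n$, take $X_j=L_{\theta_0}e_j$ for all $j$. Then $\mu_{\theta_0}=\mu_{\theta_1}=0$. If $M>n$, take these columns for $j\le k$, and for $j>k$ take $X_j=L_{\theta_0}\sum_{i>n/2}s_{ij}e_i$ with independent random signs $s_{ij}$. The new columns are orthogonal to the first $k$ in both inner products. Since $\gamma_i\asymp1$ for $i>n/2$, Hoeffding's inequality gives
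$$P\big(\max(\mu_{\theta_0},\mu_{\theta_1})>1/(8k)\big)\le2M^2e^{-c'n/k^2}<1.$$
Fix signs for which both coherences are at most $1/(8k)$.

If $\beta$ is supported on $\{1,\dots,k\}$, the variables $Z_i=e_i'L_{\theta_0}^{-1}Y$ are independent and normal. Their means are $\beta_i$ for $i\le k$ and zero otherwise. Their variances are $1$ under $\theta_0$ and $\gamma_i$ under $\theta_1$.

*The hypotheses.* Let $\tau=c_2\sqrt{\ell(\gamma_1-1)}$, so that $\tau\gtrsim\sqrt\ell\,(A_m/u)^g$. Under both hypotheses $\beta_2,\dots,\beta_k$ are independent and uniform on $[\Lambda,2\Lambda]$.

- Under $H_0$, $\theta=\theta_0$ and $\beta_1$ is an independent $N(0,\gamma_1-1)$ variable conditioned on $|\beta_1|\ge\tau$.
- Under $H_1$, $\theta=\theta_1$ and $\beta_1=0$.

For large $\Lambda$, Assumptions 1.1 to 1.3 hold under both hypotheses, and the supports differ. As $\Lambda\to\infty$, the total variation distance between the law of $(Z_2,\dots,Z_k)$ and the uniform law on $[\Lambda,2\Lambda]^{k-1}$ tends to zero under both. By (4) and (6), it suffices to show that the other coordinates contribute at most $\ell/10$ to the divergence.

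*The first coordinate.* Without the conditioning, $Z_1$ would have the same law under $H_0$ as under $H_1$. Its likelihood ratio is therefore at most $1/P(|N(0,1)|\ge c_2\sqrt\ell)$. The logarithm of this bound is at most $C(c_2\sqrt\ell+c_2^2\ell)$, which is at most $\ell/20$ for small $c_2$.

*The coordinates $j>k$.* For $\gamma\ge1/2$ we have $\gamma^{-1}-1+\log\gamma\le\log^2\gamma$. By (8) below, these coordinates contribute at most
$$\sum_{j>k}\log^2\gamma_j\lesssim\sum_{j>k}\min\{(na/j)^{4m},(na/j)^{1/2}\}\lesssim\min\{(na)^{4m}k^{1-4m},\,na\}.\tag{7}$$
If $k\ge\ell$, the first expression in the last minimum is at most $2^{4m-1}c_1^{4m}\ell$. If $k<\ell$, the second is at most $2c_1\ell$. So the contribution is at most $\ell/20$ for small $c_1$.

If $t>a$, the term $(A_m/u)^g$ is bounded. Bounded terms are covered by Proposition 2.1, applied to the above design with $\theta_0=\theta_1$.

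For the last assertion, replace $\sigma_1$ by $1$. This multiplies every $\gamma_j$ by $e^{O(a)}$. Since $a$ is small and $\gamma_1-1\gtrsim1$, the design and the order of $\tau$ are unaffected. The bound (7) increases by at most $Cna^2\le Cc_1^2(k+\ell)^2/n\le4Cc_1^2\ell$. ■

**Proposition 2.2:** Let $(m,g)=(r,r)$ if $pq$ is even, and let $(m,g)$ be $(r-1,r)$ or $(r,r-1)$ if $pq$ is odd. There are constants $C_1\ge8r$ and $a_0>0$ with the following property. If $t=C_1u/n\le a\le a_0$, there are $\theta_0,\theta_1\in\Theta_\Delta$ with $\sigma_0=1$, $|\log\sigma_1|\lesssim a$ and
$$\gamma_1-1\gtrsim(a/t)^{2g},\qquad0\le\log\gamma_j\lesssim\min\{(na/j)^{2m},(na/j)^{1/4}\}\quad\text{for all }j.\tag{8}$$

**Proof:** Choose monic polynomials $P,Q$ as follows.

| $(m,g)$ | $Q(y)$ | $P(y)$ |
|---|---|---|
| $(r,r)$ | $y^r$ | $y^r+1$ |
| $(r-1,r)$ | $y^r$ | $y^r+2y+1$ |
| $(r,r-1)$ | $y^{r-1}(y+2)$ | $y^{r-1}(y+2)+1$ |

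In the last two cases $r$ is even and $P(-1)=0$. In every case $F=P/Q$ is strictly decreasing on $(0,\infty)$, and
$$F(y)-1\ge y^{-g}/4\quad(0<y\le2),\qquad0<\log F(y)\lesssim\min\{y^{-m},y^{-1/8}\}\quad(y>0).\tag{9}$$

For each root $y_0$ of $P$ or $Q$, let $\omega$ be the small solution of $2\sinh(\omega/2)=(t^2-a^2y_0)^{1/2}$, with the principal square root, and let $\alpha=e^{-\omega}$. Writing $v=2-w-w^{-1}$, we have
$$(1-\alpha w)(1-\alpha/w)=\alpha\,(v+t^2-a^2y_0).\tag{10}$$
No $y_0$ is a positive real number. So $t^2-a^2y_0$ has argument bounded away from $\pm\pi$, and modulus between $ct^2$ and $Ca^2$. It follows that $\operatorname{Re}\omega\gtrsim t$ and $|\omega|\lesssim a$. For large $C_1$ this gives $|\alpha|\le1-u/n<1-\Delta$.

Let $N_0$ and $D_0$ be the products of the factors $1-\alpha w$ over the roots of $P$ and of $Q$. Both are real polynomials of degree $r$. Such a polynomial splits into real factors of degrees $p$ and $q$ if $pq$ is even, and also if it has a real root. Hence we can write $N_0=\phi_0\psi_1$ and $D_0=\phi_1\psi_0$. By (10), there is $\sigma_1=e^{O(a)}$ for which the symbol is
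$$f(w)=F\big((|1-w|^2+t^2)/a^2\big).$$

We now apply Lemma A.1. Part (i), used for $T$ and $T^{-1}$, gives $1\le\gamma_j\le F(t^2/a^2)$. We claim that
$$\gamma_1>F(2t^2/a^2),\qquad\gamma_j\le F\big(j^2/(na)^2\big)\quad\text{for all }j.\tag{11}$$
The set $\{|1-w|<t\}$ has measure at least $t/\pi>2r/n$, so part (ii) gives the first inequality. The second is already known for $j\le nt$. For $j>nt\ge8r$, the set $\{|1-w|<j/n\}$ has measure at most $j/(2n)$. Hence at most $j/2+2r<j$ eigenvalues exceed $F(j^2/(na)^2)$. This proves (11), and (8) follows from (9). ■

### 2.3 An illustrative example: two $MA(2)$ covariances with the same standard errors

In Theorem 2.1 the standard errors depend on $\theta$. We now show that a polynomial loss remains, at polynomially small error probabilities, when they do not. In this example the errors are $2$-dependent, $\|\Sigma_n\|\le16$ and the coherence is zero. Thus Assumptions 3.1, 3.2 and 3.4 of [3] hold with absolute constants.

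**Theorem 2.2:** Let $M=k$ be even, with $C\le k\le cn$. There are two $MA(2)$ parameters $\theta_0,\theta_1$, both with $\sigma=1$, and a design $X$ such that
$$X'\Sigma_{\theta_0}^{-1}X=X'\Sigma_{\theta_1}^{-1}X=nI_k,\qquad n/6\le\|X_j\|^2\le16n,$$
and the following holds. Every selector has error probability at least $ck^{-3/2}$ for one of the two parameters and some $\beta$ whose nonzero entries are at least $ck^{3/4}/\sqrt n$ in absolute value.

**Note:** With the covariance known, coefficients of size $C\sqrt{(\log n)/n}$ suffice for error probability $n^{-2}$, by Proposition 2.1. With two candidate covariances and $n$ large, the same guarantee requires size at least $ck^{3/4}/\sqrt n$.

**Proof:** Let $t=16/n$ and $a=k^{3/4}/n$. Choose $\alpha,\tilde\alpha\in(0,1)$ with $(1-\alpha)^2/\alpha=t^2+a^2$ and $(1-\tilde\alpha)^2/\tilde\alpha=t^2$. Set
$$\psi_1(w)=(1-\alpha w)(1+\tilde\alpha w),\qquad\psi_0(w)=\psi_1(-w).$$
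The symbol is $f_0(w)/f_0(-w)$, where $f_0(w)=1+a^2/(|1-w|^2+t^2)$. It is at most $f_0$ everywhere, and at least $f_0/2$ on $\{|1-w|<t\}$. The argument for (11) gives $\gamma_1\asymp k^{3/2}$ and $\gamma_j\le1+k^{3/2}/j^2$. Conjugation by $\mathrm{diag}((-1)^i)$ takes $T$ to $T^{-1}$, so $\gamma_{n+1-j}=1/\gamma_j$.

For $j\le n/2$, the plane $E_j=\mathrm{span}(e_j,e_{n+1-j})$ has the orthonormal basis
$$\mathbf u_j=\frac{\sqrt{\gamma_j}\,e_j\pm e_{n+1-j}}{\sqrt{1+\gamma_j}},\qquad\mathbf v_j=\frac{e_j\mp\sqrt{\gamma_j}\,e_{n+1-j}}{\sqrt{1+\gamma_j}}.$$
For either sign, $\mathbf u_j'\Gamma^{-1}\mathbf u_j=\mathbf v_j'\Gamma\mathbf v_j=1$. Write $L=L_{\theta_0}$, and choose the sign that makes $\|L\mathbf u_j\|$ larger.

We have $\sum_i\|Le_i\|^2\ge n$ and $\|Le_i\|^2\le16$. Hence at least $k/2$ indices $j\in(k/2,n/2]$ satisfy $\|Le_j\|^2+\|Le_{n+1-j}\|^2\ge1$. For these indices $1\le\gamma_j\le2$, and so $\|L\mathbf u_j\|^2\ge1/3$. Assign a different such index $j^*$ to each $j\le k/2$.

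By rotating, choose an orthonormal basis $x_{2j-1},x_{2j}$ of $\mathrm{span}(\mathbf u_j,\mathbf u_{j^*})$ with $\|Lx_{2j-1}\|=\|Lx_{2j}\|$. The $\mathbf u_j$ are orthonormal for both $I_n$ and $\Gamma^{-1}$. Therefore the columns $X_i=\sqrt n\,Lx_i$ have the stated properties.

Write $\mathbf u_1=s_1x_1+s_2x_2$, labelled so that $|s_1|\ge1/\sqrt2$, and let $\tau=\sqrt{\gamma_1}$. Take $\sqrt n(\beta_1,\beta_2)=(\tau s_1,2\tau+\tau s_2)$ under $\theta_0$, and $(0,2\tau)$ under $\theta_1$. Let the other $\sqrt n\beta_i$ be independent and uniform on $[\Lambda,2\Lambda]$.

As $\Lambda\to\infty$, the coordinates of $Z=L^{-1}Y$ along $x_3,\dots,x_k$ become uniform and independent of the remaining coordinates, up to $o(1)$ in total variation. The remaining coordinates fall into three independent groups.

- In the planes $E_j$ and $E_{j^*}$, $2\le j\le k/2$, only the $\mathbf v$ coordinate remains. It is standard normal under both hypotheses.
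- In the other eigendirections outside $E_1$, the means agree and $\sum\log^2\gamma_i\lesssim\sum_{j>k/2}k^3/j^4\lesssim1$. Their affinity is at least $c$.
- In $E_1$, the covariances are $I_2$ and $\mathrm{diag}(\gamma_1,1/\gamma_1)$, and the means differ by $\tau\mathbf u_1$. The affinity is
$$\frac{2\sqrt{\gamma_1}}{1+\gamma_1}\exp\Big(-\frac{\tau^2\gamma_1}{2(1+\gamma_1)^2}\Big)\gtrsim\gamma_1^{-1/2}.$$

The claim follows from (4). ■

## 3 Results concerning a matching upper bound

### 3.1 Model selection by comparing weighted Lasso fits

**Theorem 3.1:** Let $0<\delta<1$ and $\ell=\log(Mn/\delta)$, and suppose that $k+\ell\le cn$. Then, for every $\Delta\in[0,1]$,
$$\tau^*(\delta)\le C\sqrt\ell\,R(\ell).$$
The selector uses at most $n^C$ weighted Lasso fits, least squares fits and eigendecompositions.

The proof rests on the following dichotomy, which is proved in Appendix A.

**Proposition 3.1:** There are constants $C_0\ge4$ and $\eta_0,c_0\in(0,1]$ with the following property. Let $0<\eta\le\eta_0$ and $1\le J\le c_0n$, and let $\Psi$ be the expression (2) with each $A_m$ replaced by $J\eta^{1/(2m)}$. For every pair in $\Theta_\Delta$, either $\|T\|\le C\Psi$, or one of the intervals $(e^\eta,C_0]$ and $(1/C_0,e^{-\eta}]$ contains at least $J$ eigenvalues of $\Gamma$.

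**Remark:** Selection by pairwise tests is a classical device, see Birgé [1]. The difficulty here is that the tests use residuals from supports chosen by the data, and a union bound over these supports would cost $k\log M$ in the exponent. We avoid it by testing only in directions where the two covariances are within a factor $C_0$. Noise in these directions is too small to change either support.

**Proof of Theorem 3.1:** For a large constant $K\ge4$, set
$$\lambda=\sqrt{K\ell},\qquad J=\lceil K(k+\ell)\rceil,\qquad\eta=\eta_0\sqrt{\ell/(k+\ell)}.$$
Let $W=C\Psi\ge1$ be the bound in Proposition 3.1. Then $W\lesssim R(\ell)$ and $J\eta^2\ge K\eta_0^2\ell$. We show that $\tau=22\lambda W$ suffices.

*Step 1: a grid.* In (3) we have $\|D(B)^{-1}\|\le2n^r$ and $T-I=D(B)^{-1}(N-D)(B)$. So there is a set $\mathcal G\subset\Theta_\Delta$ of at most $n^C$ points such that every $\theta$ has a $\theta^\circ\in\mathcal G$ with $\|L_{\theta^\circ}^{-1}L_\theta-I\|\le1/(100n)$.

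For this pair, $|\langle x,y\rangle_{\theta^\circ}-\langle x,y\rangle_\theta|\le\|x\|_\theta\|y\|_\theta/(40n)$. Hence $\mu_{\theta^\circ}\le1/(4k)$, and Assumption 1.3 holds at $\theta^\circ$ with $\tau/2$. The likelihood ratio $dP_{\beta,\theta}/dP_{\beta,\theta^\circ}$ has second moment $\prod_j(\gamma_j(2-\gamma_j))^{-1/2}\le2$, so $P_{\beta,\theta}(\cdot)\le\sqrt{2P_{\beta,\theta^\circ}(\cdot)}$.

Delete from $\mathcal G$ all points with $\mu_\theta>1/(4k)$. It now suffices to bound the error probability by $\delta^2/2$ when the true parameter $\theta^*$ belongs to $\mathcal G$ and the nonzero standardized coefficients are at least $11\lambda W$.

*Step 2: the selector.* Compute (5) for every $\theta\in\mathcal G$. Call $\theta$ a *candidate* if $|S_\theta|\le k$ and $|\hat\beta_{\theta,j}|\,\|X_j\|_\theta>8\lambda$ for all $j\in S_\theta$. Let $\hat\epsilon_\theta$ be the residual of $Y$ after $\langle\cdot,\cdot\rangle_\theta$-orthogonal projection on the columns indexed by $S_\theta$. For an ordered pair $(\theta_0,\theta_1)$ of candidates we use one of two rules.

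(a) If $\|T\|\le W$, then $\theta_0$ *eliminates* $\theta_1$ when $[\hat\epsilon_{\theta_1}]_{\theta_0}>\lambda W$.

(b) If $\|T\|>W$, let $E$ be spanned by $J$ eigenvectors of $\Gamma$ whose eigenvalues lie in a single one of the intervals of Proposition 3.1. This space does not depend on $Y$. Let $V$ consist of the vectors in $E$ that are orthogonal to $L_{\theta_0}^{-1}X_j$ for all $j\in S_{\theta_0}\cup S_{\theta_1}$. With $\Pi$ denoting orthogonal projection, put
$$\hat\kappa=\|\Pi_VL_{\theta_0}^{-1}Y\|^2/\dim V.$$
Then $\theta_0$ *eliminates* $\theta_1$ when $|\log\hat\kappa|\le\eta/2$.

Let $\hat I$ be the intersection of the sets $S_\theta$ over the candidates that are not eliminated. If there are none, let $\hat I=\emptyset$.

The event $\mathcal A=\{[\epsilon]_{\theta^*}\le\lambda/4\}$ fails with probability at most $2Me^{-\lambda^2/32}$. On $\mathcal A$, Lemma B.1 shows that $\theta^*$ is a candidate and $S_{\theta^*}=I^*$.

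*Step 3: rule (a) does not eliminate the truth.* Let $\theta_1=\theta^*$. On $\mathcal A$ we have $L_{\theta_0}^{-1}\hat\epsilon_{\theta^*}=T\Pi\xi$ for a deterministic orthogonal projection $\Pi$. The inner product of $T\Pi\xi$ with a fixed unit vector is centered normal with variance at most $W^2$. So the probability that $\mathcal A$ occurs and $\theta_0$ eliminates $\theta^*$ by rule (a) is at most $2Me^{-\lambda^2/2}$.

*Step 4: rule (b) decides correctly.* For $\theta\in\mathcal G$ and $y\in\mathbb R^n$, consider the vectors $b$ that have at most $k$ nonzero entries, all of standardized size greater than $8\lambda$, and that satisfy $[y-Xb]_\theta\le2\lambda$. By Lemma B.1(i), two such vectors differ by at most $8\lambda$ in $|\cdot|_\theta$, so they have the same support. Call this support $\mathcal S_\theta(y)$, and let it be empty if there is no such $b$. Since $[Y-X\hat\beta_\theta]_\theta\le\lambda$,
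$$\theta\text{ is a candidate and }[x]_\theta\le\lambda\quad\Longrightarrow\quad S_\theta=\mathcal S_\theta(Y-x).\tag{12}$$

Fix a pair in $\mathcal G$ with $\|T\|>W$ and $\theta^*\in\{\theta_0,\theta_1\}$. The vector $Z=L_{\theta_0}^{-1}\epsilon$ has covariance $I_n$ or $\Gamma$. In both cases $\Pi_EZ$ is independent of $Z-\Pi_EZ$.

Put $\epsilon_E=L_{\theta_0}\Pi_EZ$. The eigenvalues of $\Gamma$ on $E$ lie in $[1/C_0,C_0]$, and $\|T^{-1}x\|^2=x'\Gamma^{-1}x$. Hence $L_{\theta_0}^{-1}\epsilon_E$ and $L_{\theta_1}^{-1}\epsilon_E$ both have covariance at most $C_0I_n$. Outside an event of probability $4Me^{-\lambda^2/(2C_0)}$, we therefore have $[\epsilon_E]_{\theta_0}\le\lambda$ and $[\epsilon_E]_{\theta_1}\le\lambda$.

Define $V^\circ$ in the same way as $V$, but with the sets $\mathcal S_{\theta_i}(Y-\epsilon_E)$ in place of $S_{\theta_i}$. Then $V^\circ$ is a function of $Z-\Pi_EZ$, and its dimension $\nu$ is at least $J-2k\ge J/2$. Suppose that $\mathcal A$ occurs, that both parameters are candidates and that the two bounds on $\epsilon_E$ hold. Then $V=V^\circ$ by (12). Moreover $I^*\subset S_{\theta_0}\cup S_{\theta_1}$, so
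$$\hat\kappa=\kappa^\circ:=\|\Pi_{V^\circ}Z\|^2/\nu.$$

Condition on $Z-\Pi_EZ$ only. If $\theta^*=\theta_0$, then $\kappa^\circ$ has the law of $\chi^2_\nu/\nu$. If $\theta^*=\theta_1$, then $\kappa^\circ$ is stochastically larger than $e^\eta\chi^2_\nu/\nu$ or smaller than $e^{-\eta}\chi^2_\nu/\nu$, according to the interval that defines $E$. The Chernoff bound gives
$$P\big(|\log(\chi_\nu^2/\nu)|\ge\eta/2\big)\le2e^{-cJ\eta^2}.$$
Thus, on $\mathcal A$ and outside an event of probability $4Me^{-\lambda^2/(2C_0)}+2e^{-cJ\eta^2}$, if both parameters are candidates then rule (b) eliminates $\theta_1$ exactly when $\theta^*=\theta_0$.

*Step 5: conclusion.* At most $2n^C$ pairs involve $\theta^*$. For large $K$, all the exceptional events together have probability at most $\delta^2/2$. Outside them $\theta^*$ survives and $S_{\theta^*}=I^*$.

Let $\theta_1$ be any survivor. By Step 4, the pair $(\theta^*,\theta_1)$ falls under rule (a), so $[\hat\epsilon_{\theta_1}]_{\theta^*}\le\lambda W$. Write $\hat\epsilon_{\theta_1}=\epsilon+X(\beta-b)$ with $b$ supported on $S_{\theta_1}$. Lemma B.1(i) gives
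$$|\beta-b|_{\theta^*}\le2(\lambda W+\lambda/4)<11\lambda W.$$
Hence $I^*\subset S_{\theta_1}$, and so $\hat I=I^*$. ■

### 3.2 Illustrative examples

Since $R(C\ell)\le C^rR(\ell)$ for $C\ge1$, Proposition 2.1 and Theorems 2.1 and 3.1 combine as follows.

**Corollary 3.1:** Fix $h>0$, and let the constants depend on $r$ and $h$. Suppose that $\delta\le\min\{1/8,(Mn)^{-h}\}$, $\ell=\log(1/\delta)$, $k+\ell\le cn$ and $k\le M\le\max\{n,e^{cn/k^2}\}$. Then the threshold is of order $\sqrt\ell$ when $\theta$ is known, while
$$\tau^*(\delta)\asymp\sqrt\ell\,R(\ell).$$
In particular, the price $R(\ell)$ is bounded if and only if $1+n\Delta\gtrsim A_r$.

Under these conditions, and for $k\ge\ell$, we obtain the following orders.

| Errors | Price when $\Delta=0$ | The price is bounded if and only if |
|---|---|---|
| $AR(1)$, $MA(1)$ | $k^{3/4}\ell^{1/4}$ | $1+n\Delta\gtrsim k^{3/4}\ell^{1/4}$ |
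| $ARMA(1,1)$ | $k^{3/2}\ell^{1/2}$ | $1+n\Delta\gtrsim k^{7/8}\ell^{1/8}$ |
| $AR(2)$, $MA(2)$ | $k^{7/4}\ell^{1/4}$ | $1+n\Delta\gtrsim k^{7/8}\ell^{1/8}$ |

For $AR(1)$, the two coefficients used in the lower bound lie in $(0,1)$, as in [3]. When $k^2\le n\ell$, this one unknown number causes the whole loss.

## 4 Conclusion

If the roots stay a fixed distance from the unit circle, Theorem 3.1 shows that an unknown Gaussian ARMA covariance costs only a constant factor at polynomially small error probabilities. This agrees with the message of [3]. Under the conditions of Corollary 3.1, the message extends to distances of order $A_r/n$ and no further. Closer to the circle, no estimator of the covariance and no replacement for the Lasso avoids the loss (2).

The dependence on parity has an algebraic cause. For even $r$, the polynomial $y^r+1$ behind the hardest pair has no real root, so it cannot be split into two real factors of odd degree.

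These are worst case statements over fixed designs, for errors started at zero. For fixed $\delta$, our two bounds differ by a power of $\log(Mn)$, and we have not determined the correct logarithmic factor in that case.

## Appendix A

**Eigenvalues of the ratio of two ARMA covariance matrices**

The first lemma is the usual comparison between Toeplitz and circulant matrices, see Gray [6]. The second is an elementary inequality of Remez type.

**Lemma A.1:** Let $n>r$.

(i) If $G$ is analytic near the closed unit disc, then $\|G(B)\|\le\max_{|w|=1}|G(w)|$.

(ii) For every pair (3) and every $x>0$,
$$\big|\#\{j:\gamma_j>x\}-n\,\mathrm{mes}\{f>x\}\big|\le2r.$$

**Proof:** The matrix $G(B)$ is a compression of multiplication by $G$ on $L^2$ of the circle. This gives (i).

For (ii), $\Gamma-xI$ is congruent to $N(B)N(B)'-xD(B)D(B)'$. Replacing $B$ by the cyclic shift does not change the principal submatrix indexed by $r+1,\dots,n$. By interlacing, it changes the number of positive eigenvalues by at most $r$.

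The eigenvalues of the resulting circulant matrix are the values of $|N|^2-x|D|^2$ at the $n$th roots of unity. This is a trigonometric polynomial of degree at most $r$, so it is positive on a union of at most $r$ arcs. Each arc contains $n$ times its measure in roots of unity, up to an error of one. ■

**Lemma A.2:** Let $P$ be a complex polynomial of degree at most $2r$. Let $I$ be an arc, and let $U\subset I$ satisfy $\mathrm{mes}\,U\ge\mathrm{mes}\,I/8$. If $w\in\mathbb C$ and $\mathrm{dist}(w,I)\le\mathrm{mes}\,I$, then $|P(w)|\le K_0\sup_U|P|$, where $K_0=(1+256r)^{2r}$.

**Proof:** Let $\rho=\mathrm{mes}\,I/(32r)$. A disc of radius $\rho$ meets the circle in a set of measure at most $\rho$. So some $w_0\in U$ is at distance at least $\rho$ from every root $\zeta$ of $P$. Since $|w-w_0|\le8\,\mathrm{mes}\,I$, we have $|w-\zeta|\le(1+256r)|w_0-\zeta|$. Multiply over the roots. ■

**Proof of Proposition 3.1:** Suppose that each of the two intervals contains fewer than $J$ eigenvalues. Put
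$$s=(8J+32r)/n,\qquad t=u/n,\qquad a_m=s\eta^{1/(2m)}.$$
Then $s\asymp J/n$, and $s$ is small when $c_0$ is small. Let $U=\{e^{-\eta}<f\le e^\eta\}$. By Lemma A.1(ii),
$$\mathrm{mes}\big(\{1/C_0<f\le C_0\}\setminus U\big)\le s/4.\tag{13}$$

*Step 1: $U$ fills at least half of every arc of measure $s$.* Let $K_1=\max\{2K_0,2^{r+2}\}$ and $C_0=(2K_0K_1)^2$. Call an arc $I$ *balanced* if $\sup_I|N|/\sup_I|D|\in[1/K_1,K_1]$.

By Lemma A.2, $|N|>\sup_I|N|/(2K_0)$ on at least seven eighths of $I$, and the same holds for $D$. So $1/C_0<f\le C_0$ on at least three quarters of a balanced arc. By (13),
$$\mathrm{mes}(U\cap I)\ge\tfrac34\,\mathrm{mes}\,I-s/4\qquad\text{if $I$ is balanced}.\tag{14}$$
The whole circle is balanced, because both suprema lie in $[1/2,2^{r+1}]$. Hence $\mathrm{mes}\,U\ge1/2$. By Lemma A.2, an arc is also balanced if $U$ fills at least a quarter of it.

Now rotate an arc $I$ of measure $s$ around the circle. The proportion $\mathrm{mes}(U\cap I)/s$ varies continuously and has average at least $1/2$. By (14), it never lies in $[1/4,1/2)$. It is therefore always at least $1/2$.

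Let $H(w)=N(w)N(1/w)-D(w)D(1/w)$. On $U$ we have $|H|\le2\eta|D|^2$. Applying Lemma A.2 to $w^rH(w)$ gives
$$\sup_I|H|\lesssim\eta\sup_I|D|^2\qquad\text{for every arc $I$ of measure $s$}.\tag{15}$$

*Step 2: a bound for all orders.* Let $\rho=1-1/n$. Conjugation by $\mathrm{diag}(\rho^i)$ takes $B$ to $\rho B$, and this diagonal matrix has condition number at most $e$. By Lemma A.1(i),
$$\|T\|\le e\max_{|z|=\rho}|N(z)/D(z)|.$$

Fix $z$ with $|z|=\rho$. Write $D(w)=D(0)\prod_{i=1}^r(1-\alpha_iw)$ and $d_i=|z-1/\alpha_i|$, with $d_i=\infty$ if $\alpha_i=0$. Then $d_i\ge\Delta+1/n=t$, and
$$|D(w)|\le|D(z)|\prod_i(1+|w-z|/d_i).\tag{16}$$
Let $I_0\subset I$ be the arcs of measures $1/n$ and $s$ centered at $z/|z|$. Lemma A.2 gives
$$|N(z)|^2\lesssim\sup_{I_0}|N|^2\le\sup_{I_0}|D|^2+\sup_I|H|.$$
By (15) and (16),
$$|N(z)/D(z)|\lesssim1+\sqrt\eta\prod_i(1+s/d_i).\tag{17}$$
The right side is $\lesssim1+(a_r/t)^r$. This proves the proposition when $pq$ is even.

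*Step 3: $p$ and $q$ odd.* Let $d=\max_id_i$. If $d\ge a_r$, then (17) and $\sqrt\eta=(a_r/s)^r$ give $|N(z)/D(z)|\lesssim1+(a_r/t)^{r-1}$, as required.

Suppose that $d<a_r$. Then every $\alpha_i$ is nonzero. Since $D$ has a real factor of odd degree, it has a real root. After replacing $w$ by $-w$ if necessary, this root lies in $[1,1+d]$. Hence $|z-1|\le2d$ and $|1-\alpha_i|\le3d$ for all $i$.

Regard $N(w)N(1/w)$, $D(w)D(1/w)$ and $H(w)$ as real polynomials in $v=2-w-w^{-1}$, of degree at most $r$. Denote their coefficients by $\mathsf n_j$, $\mathsf d_j$ and $\mathsf h_j$. The identity
$$D(w)D(1/w)=D(0)^2\prod_i\big(\alpha_iv+(1-\alpha_i)^2\big)$$
shows that $|\mathsf d_j|\lesssim d^{2(r-j)}$, and that $\mathsf d_r\ge1/8$ when $c_0$ is small.

On the arc of measure $s$ centered at $1$ we have $|D|\lesssim s^r$, and $v$ takes every value in $[0,s^2]$. By (15) and the equivalence of norms on polynomials of degree at most $r$, we get $|\mathsf h_j|\lesssim\eta s^{2(r-j)}$. For $1\le j\le r-1$ we have $\eta s^{2(r-j)}=a_{r-j}^{2(r-j)}\le a_{r-1}^{2(r-j)}$. Thus, with $b=d+a_{r-1}$ and $\eta_0$ small,
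$$\mathsf n_r\ge1/16,\qquad|\mathsf n_j|\lesssim b^{2(r-j)}\quad(1\le j\le r).$$

Since $\mathsf n_r\ne0$, the polynomial $N$ has degree exactly $r$, and so it also has a real factor of odd degree. A real root of this factor is nonzero and gives a real $v_0$ with $\sum_j\mathsf n_jv_0^j=0$. As $r$ is even,
$$0\le N(1)^2=\mathsf n_0\le-\tfrac1{16}v_0^r+C\sum_{j=1}^{r-1}b^{2(r-j)}|v_0|^j\lesssim b^{2r}.$$

On $I_0$ we have $0\le v\lesssim d^2$, because $d\ge1/n$. Hence $|N(z)|\lesssim\sup_{I_0}|N|\lesssim b^r$. On the other hand, $|D(z)|\gtrsim\prod_id_i\ge d\,t^{r-1}$. Since $t\le d<a_r$,
$$|N(z)/D(z)|\lesssim\frac{d^r+a_{r-1}^r}{d\,t^{r-1}}\le(a_r/t)^{r-1}+(a_{r-1}/t)^r.$$
■

## Appendix B

**Deterministic facts about the weighted Lasso**

The following argument is standard, see [2], [8] and [13].

**Lemma B.1:** Let $\mu_\theta\le1/(4k)$.

(i) If $b$ has at most $2k$ nonzero entries, then $|b|_\theta\le2[Xb]_\theta$.

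(ii) Every solution of (5) satisfies $[Y-X\hat\beta_\theta]_\theta\le\lambda$.

(iii) If $|I^*|\le k$ and $[\epsilon]_\theta\le\lambda/4$, then $S_\theta\subset I^*$ and $|\hat\beta_\theta-\beta|_\theta\le2\lambda$.

**Proof:** Rescale so that $\|X_j\|_\theta=1$. If $b$ has $m$ nonzero entries and $|b_j|$ is the largest, then
$$|\langle X_j,Xb\rangle_\theta|\ge\big(1-m/(4k)\big)|b_j|.\tag{18}$$
This gives (i). Part (ii) follows from the optimality conditions for (5).

For (iii), let $\tilde b$ minimize the criterion in (5) over vectors supported on $I^*$. Its optimality conditions give $|\langle X_j,X(\tilde b-\beta)\rangle_\theta|\le5\lambda/4$ for $j\in I^*$. By (18), $|\tilde b-\beta|_\theta\le5\lambda/3$. For $j\notin I^*$ it follows that
$$|\langle X_j,Y-X\tilde b\rangle_\theta|\le\lambda/4+5\lambda/12<\lambda.$$
Hence $\tilde b$ solves (5). All solutions have the same fitted value, so the strict inequality forces them to vanish outside $I^*$. By (18), they all equal $\tilde b$. ■
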